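\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RQ}{\mathrm{RQ}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sharp Guarantees for Robust Queueing\\ with Abandonment and Non-Renewal Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Queueing (RQ) approximates the mean steady-state virtual waiting time of a single-server queue with abandonment by a fixed point built from the index of dispersion of the input.
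You (2026) introduced two such fixed points, found their limits in three heavy-traffic regimes, and compared them with the $M/M/1{+}GI$ queue.
We compare the first fixed point with the true mean for stationary ergodic input and i.i.d.\ patience times.
When the index of dispersion is bounded and patience has a finite mean, we obtain explicit bounds at every load.
They have the optimal order in the three regimes, where the patience distribution is $F(\alpha\,\cdot)$ with $F(x)\sim\beta x^k$ at the origin and $\alpha\downarrow0$.
Among arrival processes with exactly the Poisson index of dispersion, the largest mean exceeds the RQ value by a factor of order $\log^2(1/\alpha)$ in underload and $\log^{2/(k+1)}(1/\alpha)$ at critical load, while RQ is asymptotically exact in overload.
We then consider inputs that satisfy a functional central limit theorem whose variance is the limit of the index of dispersion.
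As the RQ value grows, a diffusion formula for the mean is asymptotically exact over all patience distributions and all bounded loads if and only if Kingman's heavy-traffic formula holds without abandonment.
In that case, with the standard calibration adjusted for thinning in overload, the ratio of the true mean to the RQ value is asymptotically between $(e-2)/(e-1)$ and $2$, and both constants are attained.
The condition holds for regenerative input with finite second moments, which includes the departures from a stable $GI/GI/1$ queue with finite variances.
\end{abstract}

\textbf{Keywords:} robust queueing, customer abandonment, non-renewal input, indices of dispersion, heavy-traffic limits, maximal inequalities

\section{Introduction}

Impatient customers often reach a server after passing through other stages of service, so their arrival stream is rarely a renewal process.
Robust Queueing (RQ) is attractive in this setting because it describes the input through a single function, the index of dispersion, which can be estimated from data or propagated through a network \cite{FW89,WY18,WY22}.

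You \cite{You26} recently developed two RQ fixed points for the mean stationary virtual waiting time in the $GI/GI/1{+}GI$ queue.
Theorems~1 and~4 of \cite{You26} give their limits in underloaded, critically loaded and overloaded heavy traffic.
Theorem~2 of \cite{You26} shows that the exact mean of the $M/M/1{+}GI$ queue has the same three scales.
These results give no guarantee for a finite system, and they concern one smooth patience distribution under rescaling.
The application to non-renewal input is presented there as a heuristic, and its theory is left as a direction for further work.

This paper develops that theory for the $G/G/1{+}GI$ queue, in which arrival and service times form a stationary ergodic process.
We ask two questions.
What does the index of dispersion alone imply about the true mean?
What must be added for the heavy-traffic limits to be those of the true queue?
The answer to the first is that RQ gives the worst-case order in the three regimes when its robustness parameter $b$ is the logarithm of the mean patience time.
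The answer to the second is a necessary and sufficient condition that involves only the queue without abandonment.

\subsection{Literature Review}

\paragraph{Steady-state approximations with abandonment.}
Ward and Glynn \cite{WG05} and Reed and Ward \cite{RW08} proved diffusion limits for the $GI/GI/1{+}GI$ queue.
Lee, Ward and Ye \cite{LWY20,LWY21} proved convergence of stationary distributions and moments at critical load.
Their more general result \cite{LWY21} assumes renewal input, moments of some order above two, unbounded interarrival times, and a continuously differentiable limiting drift.
Huang and Gurvich \cite{HG18} obtained error bounds that hold across load regimes and families of patience distributions, for Poisson arrivals.
The formula \eqref{eq:zeta} below is theirs, with a variance suited to dependent input.
Wang and Maguluri \cite{WM26} give tail bounds for overloaded Markovian models.
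We know of no earlier steady-state heavy-traffic limit for this queue under general dependent input.

\paragraph{Stationary input.}
Loynes \cite{Loy62} constructed the stationary workload without abandonment.
Its exponential heavy-traffic limit under dependent input was studied by Szczotka \cite{Szc90}.
Glynn and Sigman \cite{GS09} announced such a limit under a functional central limit theorem (FCLT) and a uniform integrability condition, which is close in spirit to our hypothesis.
With abandonment the recursion is not monotone, and Moyal \cite{Moy08} studies the construction of stationary solutions.

\paragraph{Second-order descriptions.}
Hajek and He \cite{HH98} and Andersen and Nielsen \cite{AN02} showed that inputs with equal second-order statistics can produce different congestion.
We determine the order of the largest discrepancy in the heavy-traffic regimes of \cite{You26}.
The upper bound adapts the dyadic decomposition of Rademacher and Menshov \cite{Rad22,Men23}.
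The lower bound follows Narayanan's construction \cite{Nar18} of a pairwise independent random walk with range of order $\sqrt n\log n$, which uses a randomly shifted harmonic drift.
We cancel its correlations with a device of Krivine \cite{Kri79} and turn it into a point process as in Baddeley and Silverman \cite{BS84}.

\subsection{Contributions and Organization}

\begin{itemize}
\item \textbf{A finite-system guarantee.}
Theorem~\ref{thm:finite} bounds the true mean for every stationary ergodic input with bounded index of dispersion, every load, and every patience distribution with finite mean.

\item \textbf{The worst case in the three regimes.}
Theorem~\ref{thm:worst} shows that the logarithms in this bound are necessary in underload and at critical load, even for arrivals that have the Poisson index of dispersion and satisfy the FCLT.

\item \textbf{A criterion for exact asymptotics.}
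For inputs with a Brownian limit (Assumption~\ref{as:fclt}), Theorem~\ref{thm:main} characterizes when the diffusion formula is asymptotically exact for all patience distributions and bounded loads.
Under this criterion, Corollary~\ref{cor:three} extends Theorems~1 and~2 of \cite{You26} to the true queue with non-renewal input.

\item \textbf{Sharp constants for RQ.}
Under the same criterion, Theorem~\ref{thm:main} gives the best possible asymptotic bounds on the ratio of the true mean to the first RQ fixed point, with no regularity imposed on the patience distribution.
\end{itemize}

Section~\ref{sec:prelim} defines the model and the fixed point.
Section~\ref{sec:idw} contains the results that use only the index of dispersion, and Section~\ref{sec:ht} contains the exact limits.
Section~\ref{sec:conc} concludes.
The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

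\subsection{The Dynamics of the \texorpdfstring{$G/G/1{+}GI$}{G/G/1+GI} Model}

The unit of time is the mean service time.
The \emph{input} is a simple marked point process $\{(T_i,V_i)\}$ on $\R$, where $V_i\ge0$ is a service time.
At load $\rho>0$, customer $i$ arrives at time $t_i\triangleq T_i/\rho$.
Define
\[
Y(s,t]\triangleq\sum_{s<T_i\le t}V_i,\qquad X(s,t]\triangleq Y(s,t]-(t-s),\qquad I_w(t)\triangleq\frac{\Var\,Y(0,t]}{t}.
\]
The function $I_w$ is the index of dispersion for work (IDW).

\begin{assumption}\label{as:model}
\begin{enumerate}
\item The input is stationary and ergodic, with rate one and Palm mean $\E^0[V]=1$.
\item $\bar I\triangleq\sup_{t>0}I_w(t)<\infty$.
\item The patience times $D_i\in(0,\infty]$ are i.i.d.\ with distribution function $F=1-\bar F$ and are independent of the input.
The retained load $r(x)\triangleq\rho\bar F(x)$ is less than one for some $x$.
\end{enumerate}
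\end{assumption}

Service times may depend on each other and on the arrival times.
Put $m_2\triangleq\E^0[V^2]$.
Campbell's formula gives $\E[Y(0,t]^2]\ge m_2t$, so $I_w(t)\ge m_2-t$ and hence $1\le m_2\le\bar I$.

Service is first-come-first-served.
Starting from any finite, possibly random, $Z(0)$, the virtual waiting time evolves as
\[
Z(t)=Z(0)+\sum_{0<t_i\le t}V_i\one\{D_i>Z(t_i-)\}-\int_0^t\one\{Z(s)>0\}ds .
\]

\begin{remark}[Steady state]
We do not assume that a stationary version exists or is unique.
The symbol $Z$ denotes a random variable whose law is any weak limit point of the law of $Z(t)$ as $t\to\infty$.
Such limit points exist by Lemma~\ref{lm:level}, and every result below holds for each of them.
The marginal law of any stationary version is a limit point.
\end{remark}

\subsection{The RQ Fixed Point and the Three Regimes}

For $b>0$ let
\[
\psi_b(\Delta)\triangleq\sup_{u\ge0}\bigl\{b\sqrt{uI_w(u)}-\Delta u\bigr\},\qquad \Delta(z)\triangleq\frac1{r(z)}-1,
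\]
with $\psi_b(\infty)=0$.
The map $z\mapsto\psi_b(\Delta(z))$ is nonincreasing, and we define
\begin{equation}\label{eq:RQ}
Z_\RQ(b)\triangleq\inf\{z\ge0:\psi_b(\Delta(z))\le z\}.
\end{equation}
Under the assumptions of \cite{You26}, this is the first RQ fixed point, Equation~(15) there.
The infimum allows $F$ to have atoms.

Some results concern the following family, which is that of \cite{You26} without the smoothness conditions.

\begin{assumption}\label{as:family}
The patience distribution is $F(\alpha\,\cdot)$ with $\alpha\downarrow0$, where $F$ has a finite mean and $F(x)\sim\beta x^k$ as $x\downarrow0$, for real numbers $\beta,k>0$.
The loads satisfy $\alpha^{-\gamma}(\rho_\alpha-1)\to c\in\R$ for some $\gamma>0$.
\end{assumption}

Put $h\triangleq k/(k+1)$.
The family is \emph{underloaded} if $\gamma<h$ and $c<0$, \emph{critically loaded} if $\gamma\ge h$, and \emph{overloaded} if $\gamma<h$ and $c>0$.
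We write $Z^\alpha$ and $Z^\alpha_\RQ(b)$ for the quantities of system $\alpha$.
The symbol $\asymp$ means that a ratio stays between two positive constants.

\subsection{Road Map}

Table~\ref{tab:map} lists the hypotheses of the main results.
Assumption~\ref{as:model} is in force throughout.

\begin{table}[ht]
\centering\small
\caption{Hypotheses and conclusions.}\label{tab:map}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Input & Load and patience & Conclusion\\
\midrule
Theorem~\ref{thm:finite} & bounded IDW & any load, $\E[D]<\infty$ & explicit bounds\\
Theorem~\ref{thm:worst} & Poisson dispersion & Assumption~\ref{as:family} & worst-case order\\
Theorem~\ref{thm:main} & Assumption~\ref{as:fclt}, \eqref{eq:K} & bounded load, $Z_\RQ\to\infty$ & exact mean, sharp ratio\\
Corollary~\ref{cor:three} & Assumption~\ref{as:fclt}, \eqref{eq:K} & Assumption~\ref{as:family} & three limits\\
\bottomrule
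\end{tabular}
\end{table}

\section{Guarantees from the Index of Dispersion Alone}\label{sec:idw}

\subsection{Comparison with Exogenous Inputs}

RQ freezes the abandonment probability at a trial level.
Freezing the level also gives exact inequalities.
For $x\ge0$, define the net input of the customers whose patience exceeds $x$:
\[
N_x(s,t]\triangleq Y_x(s,t]-(t-s),\qquad Y_x(s,t]\triangleq\sum_{s<t_i\le t}V_i\one\{D_i>x\}.
\]
This process does not depend on the state of the queue.
Conditioning on the input gives
\begin{equation}\label{eq:moments}
\E\,Y_x(0,t]=r(x)t,\qquad
\Var\,Y_x(0,t]=r(x)t\bigl[\bar F(x)I_w(\rho t)+F(x)m_2\bigr]\le r(x)\bar It .
\end{equation}
Let
\[
M_x\triangleq\sup_{i:\,t_i\le0}\bigl(V_i+N_x(t_i,0]\bigr)^+,\qquad M'_x\triangleq\sup_{t\ge0}\bigl(-N_x(-t,0]\bigr).
\]

\begin{lemma}[Level comparison]\label{lm:level}
Let $x\ge0$ and $0\le s<t$.
\begin{enumerate}
\item If $Z(\cdot)>x$ on $(s,t)$, then $Z(t)-Z(s)\le N_x(s,t]$.
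If $Z(\cdot)\le x$ on $(s,t)$, then $Z(t)-Z(s)\ge N_x(s,t]$.
\item $Z(t)\ge\min\{N_x(s,t],\ x+\inf_{s\le u\le t}N_x(u,t]\}$.
\item If $r(x)<1$, then $M_x<\infty$ a.s.\ and $\limsup_{t\to\infty}\Prob(Z(t)>y)\le\Prob(x+M_x>y)$ for all $y$.
In particular, $Z\le_{\rm st}x+M_x$.
If $r(x)>1$, then $Z\ge_{\rm st}x-M'_x$.
\end{enumerate}
\end{lemma}

\subsection{A Finite-System Bound}

For a centered random walk with step variance $v$, Kingman's inequality \cite{Kin62} states that $\E\sup_m(S_m-am)\le v/(2a)$.
The next lemma replaces independence by a variance bound, at the price of a truncation and a squared logarithm.

\begin{lemma}[A Kingman-type inequality]\label{lm:chain}
Let $S_m$ be the partial sums of a stationary centered sequence, with $S_0=0$ and $\E[S_m^2]\le vm$ for all $m$.
Let $a,H>0$, and let $J\ge1$ be an integer with $2^Jv\ge H^2$.
Then
\[
\E\Bigl[H\wedge\sup_{m\ge0}(S_m-am)\Bigr]\le(J^2+2)\frac va .
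\]
\end{lemma}

Abandonment supplies the truncation, at a level proportional to the mean patience time.

\begin{theorem}[Finite-system guarantee]\label{thm:finite}
Suppose that Assumption~\ref{as:model} holds and $\E[D]<\infty$.
Put
\[
J\triangleq\bigl\lceil2\log_2(2+24\rho\,\E[D])\bigr\rceil,\qquad\Lambda\triangleq2J^2+4\rho+53 .
\]
Then, for every $x\ge0$,
\begin{align}
\E[Z]&\le x+\frac{\Lambda\bar I}{1-r(x)}&&\text{if }r(x)<1,\label{eq:upper}\\
\E[Z]&\ge x-\frac{\Lambda\bar I\,r(x)}{r(x)-1}&&\text{if }r(x)>1.\label{eq:lower}
\end{align}
If also $\underline I\triangleq\inf_{t>0}I_w(t)>0$, then for every $b>0$,
\begin{equation}\label{eq:RQbound}
\E[Z]\le\Bigl(1+\frac{4\Lambda\bar I}{b^2\underline I}\Bigr)Z_\RQ(b)+\Lambda\bar I .
\end{equation}
\end{theorem}

If the service times are i.i.d.\ with variance $c_s^2$ and independent of the arrivals, then $I_w=I_a+c_s^2$, where $I_a$ is the index of dispersion for counts.
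Thus $\underline I>0$ in the setting of \cite{You26}, where $c_s^2>0$.

\subsection{Worst-Case Heavy-Traffic Behavior}

The bound \eqref{eq:RQbound} suggests taking $b$ of order $\log\E[D]$.
We now show that this order is needed.

Fix a service-time distribution with mean one and finite variance, and let the service times be i.i.d.\ and independent of the arrivals.
Let $\mathcal P$ be the class of stationary ergodic simple counting processes $A$ such that
\[
\E\,A(t)=\Var\,A(t)=t\quad\text{for all }t>0,\qquad n^{-1/2}\bigl(A(n\,\cdot)-n\,\cdot\bigr)\Rightarrow B,
\]
where $B$ is a standard Brownian motion.
Neither RQ algorithm of \cite{You26} can distinguish a member of $\mathcal P$ from a Poisson process.

\begin{theorem}[Worst case in the three regimes]\label{thm:worst}
Under Assumption~\ref{as:family}, let $\overline Z^\alpha$ be the supremum of $\E[Z^\alpha]$ over $\mathcal P$, and put $L\triangleq\log(1/\alpha)$.
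\begin{enumerate}
\item \textbf{(Underloaded)} $\overline Z^\alpha\asymp\alpha^{-\gamma}L^2$.
\item \textbf{(Critically loaded)} $\overline Z^\alpha\asymp\alpha^{-h}L^{2/(k+1)}$.
\item \textbf{(Overloaded)} $\alpha^{1-\gamma/k}\E[Z^\alpha]\to(c/\beta)^{1/k}$ uniformly over $\mathcal P$.
The same holds uniformly over all inputs satisfying Assumption~\ref{as:model} with a common bound on $\bar I$.
\end{enumerate}
In all three regimes, $\overline Z^\alpha\asymp Z^\alpha_\RQ(L)$.
In the first two, for every positive function $\omega(\alpha)\to0$ there is a process in $\mathcal P$, not depending on $\alpha$, such that
\[
\limsup_{\alpha\downarrow0}\frac{\E[Z^\alpha]}{\omega(\alpha)\overline Z^\alpha}=\infty .
\]
\end{theorem}

For fixed $b$, the RQ value has order $\alpha^{-\gamma}$ in the first regime and $\alpha^{-h}$ in the second.
It can therefore underestimate the mean by an unbounded factor, even for a fixed input with a Brownian limit.

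\section{Heavy-Traffic Limits for Non-Renewal Input}\label{sec:ht}

\subsection{A Condition on the Queue without Abandonment}

\begin{assumption}\label{as:fclt}
For some $c_x>0$, we have $I_w(t)\to c_x^2$ as $t\to\infty$ and $n^{-1/2}X(0,n\,\cdot\,]\Rightarrow c_xB$ as $n\to\infty$.
\end{assumption}

For an additive interval function $W$, write $\cS(W,\delta)\triangleq\sup_{t\ge0}\{W(-t,0]-\delta t\}$.
By Loynes's construction, $\cS(X,\delta)$ is the steady-state workload at load $1/(1+\delta)$ when nobody abandons.
Kingman's heavy-traffic formula for its mean is
\begin{equation}\label{eq:K}
\lim_{\delta\downarrow0}\delta\,\E\,\cS(X,\delta)=\frac{c_x^2}{2}.\tag{K}
\end{equation}

\begin{proposition}[Sufficient conditions]\label{prop:suff}
\begin{enumerate}
\item Suppose that the input is the stationary version of a concatenation of i.i.d.\ cycles, normalized as in Assumption~\ref{as:model}(1).
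Let a cycle have length $\ell$ and bring work $\Gamma$.
If $\E[\ell^2+\Gamma^2]<\infty$ and $c_x^2\triangleq\E[(\Gamma-\ell)^2]/\E[\ell]>0$, then $\bar I<\infty$, and Assumption~\ref{as:fclt} and \eqref{eq:K} hold.
\item Under Assumptions~\ref{as:model} and~\ref{as:fclt}, condition \eqref{eq:K} holds if $\sup_{t\ge1}t^{-q/2}\E|X(0,t]|^q<\infty$ for some $q>2$.
\end{enumerate}
\end{proposition}

\begin{example}[Renewal, Markovian and tandem input]
Let the service times be i.i.d., independent of the arrivals, with finite positive variance.
Part~(1) covers renewal arrivals with finite variance and irreducible finite-state Markovian arrival processes.
It also covers the departures from a stable $GI/GI/1$ queue with positive service times and finite variances.
In that case the cycles are the upstream busy cycles.
The number served in a cycle is a ladder epoch of a random walk with negative mean and finite variance.
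This number and the cycle length therefore have finite second moments \cite[Theorems III.3.1 and I.5.2]{Gut09}, and so does $\Gamma$.
The results below thus apply to the tandem model of \cite{You26}, with the upstream utilization held fixed.
\end{example}

\subsection{The Limit for Arbitrary Patience Distributions}

In overload a fraction $1/\rho$ of the work is served, and this thinning changes the variance.
Define
\[
\sigma_\rho^2\triangleq\frac{c_x^2}{\rho\vee1}+\Bigl(1-\frac1{\rho\vee1}\Bigr)m_2 .
\]
For $GI/GI$ input this is the long-run value of the function $\hat I_w$ in \cite{You26}.
The diffusion formula for the mean is
\begin{equation}\label{eq:zeta}
\zeta(\rho,F)\triangleq
\frac{\int_0^\infty x\exp\{2\sigma_\rho^{-2}\int_0^x(r(y)-1)dy\}dx}{\int_0^\infty\exp\{2\sigma_\rho^{-2}\int_0^x(r(y)-1)dy\}dx}.
\end{equation}

\begin{theorem}[Exact asymptotics and sharp RQ constants]\label{thm:main}
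Fix an input satisfying Assumptions~\ref{as:model} and~\ref{as:fclt}.
Fix $\theta>0$, and at load $\rho$ use $b=\sqrt{2\theta}\,\sigma_\rho/c_x$.
Call a sequence of systems $(\rho_n,F_n)$ \emph{congested} if $\sup_n\rho_n<\infty$ and its RQ values $Z^n_\RQ$ tend to infinity.
\begin{enumerate}
\item \textbf{(Criterion)} We have $\E[Z^n]/\zeta(\rho_n,F_n)\to1$ for every congested sequence if and only if \eqref{eq:K} holds.
\item \textbf{(Accuracy of RQ)} If \eqref{eq:K} holds, then every congested sequence satisfies
\[
\frac1\theta-\frac1{e^\theta-1}\le\liminf_{n\to\infty}\frac{\E[Z^n]}{Z^n_\RQ}\le\limsup_{n\to\infty}\frac{\E[Z^n]}{Z^n_\RQ}\le1+\frac1\theta .
\]
For every such input, each bound is the limit along some congested sequence.
\end{enumerate}
\end{theorem}

The choice $\theta=1$ gives the standard calibration $b=\sqrt2$ when $\rho\le1$.
The two constants are then $(e-2)/(e-1)\approx0.418$ and $2$.

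The theorem follows from a limit for the whole distribution.
Let $\mathcal G$ be the class of nondecreasing functions $g:\R\to[-\infty,\infty]$ that are negative somewhere and positive somewhere.
Put $l_g\triangleq\inf\{x:g(x)>-\infty\}$ and $u_g\triangleq\sup\{x:g(x)<\infty\}$.
If $l_g<u_g$, let $\nu_g$ be the law on $(l_g,u_g)$ with density proportional to $\exp\{-\int_{x_0}^xg\}$, for any $x_0$ in that interval.
If $l_g=u_g$, let $\nu_g$ be the point mass there.
Infinite values of $g$ act as reflecting barriers.

Given systems $(\rho_n,F_n)$ and a scale $z_n\to\infty$, define the scaled restoring drift
\begin{equation}\label{eq:gn}
g_n(x)\triangleq z_n\bigl(1-\rho_n\bar F_n(z_nx)\bigr)\quad(x>0),\qquad g_n(x)\triangleq-\infty\quad(x\le0).
\end{equation}

\begin{proposition}[Steady-state limit]\label{prop:limit}
Suppose that Assumptions~\ref{as:model} and~\ref{as:fclt} and condition \eqref{eq:K} hold.
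Let $\rho_n\to\rho_*<\infty$ and $g_n\to g$ pointwise, where $g\in\mathcal G$ and $u_g>0$.
Then $Z^n/z_n$ converges in distribution to $\nu_{2g/\sigma^2}$, where $\sigma=\sigma_{\rho_*}$, and the means converge.
\end{proposition}

For renewal input, this gives the convergence of laws and means in \cite{LWY21} under second moments only, and for drifts that may be discontinuous or infinite.

\subsection{The Three Regimes}

\begin{corollary}[Heavy-traffic limits for the true queue]\label{cor:three}
Suppose that Assumptions~\ref{as:model}--\ref{as:fclt} and condition \eqref{eq:K} hold, and fix $b>0$.
\begin{enumerate}
\item \textbf{(Underloaded)} $(1-\rho_\alpha)\E[Z^\alpha]\to c_x^2/2$ and $(1-\rho_\alpha)Z^\alpha_\RQ(b)\to b^2c_x^2/4$.
\item \textbf{(Critically loaded)} Put $c'\triangleq c\one\{\gamma=h\}$.
Then $\alpha^h\E[Z^\alpha]$ converges to the mean $\hat z$ of the density
\[
\pi(x)\propto\exp\Bigl\{\frac2{c_x^2}\Bigl(c'x-\frac{\beta x^{k+1}}{k+1}\Bigr)\Bigr\},\qquad x\ge0,
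\]
and $\alpha^hZ^\alpha_\RQ(b)$ converges to the positive root of $z(\beta z^k-c')=b^2c_x^2/4$.
\item \textbf{(Overloaded)} Both $\alpha^{1-\gamma/k}\E[Z^\alpha]$ and $\alpha^{1-\gamma/k}Z^\alpha_\RQ(b)$ converge to $(c/\beta)^{1/k}$.
\end{enumerate}
\end{corollary}

Every member of $\mathcal P$ gives an input that satisfies Assumption~\ref{as:fclt}.
The last part of Theorem~\ref{thm:worst} therefore shows that \eqref{eq:K} cannot be dropped from parts (1) and (2), and that it does not follow from the other assumptions.

\subsection{Calibration of the Parameter \texorpdfstring{$b$}{b}}

Under the hypotheses of Corollary~\ref{cor:three}, RQ is asymptotically exact with $b=\sqrt2$ in underload and with any $b$ in overload.
At critical load it is exact precisely when
\[
b^2=4\hat z(\beta\hat z^k-c')/c_x^2 .
\]
Thus the calibration depends on the input only through $c_x^2$.

\begin{remark}[Existence of an exact calibration]
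A positive solution $b$ exists if and only if $\beta\hat z^k>c'$.
Let $\xi$ have density $\pi$.
Integrating $\pi'$ gives $\beta\E[\xi^k]=c'+c_x^2\pi(0)/2$.
For $k\le1$, Jensen's inequality shows that a solution always exists.
For $k\ge2$ we have $\E[\xi^k]\ge\hat z^k+(\Var\,\xi)^{k/2}$.
As $c'\to\infty$, Laplace's method gives $\Var\,\xi\asymp(c')^{1/k-1}$, while $\pi(0)$ decays faster than any power of $c'$.
Hence, for $k\ge2$ and large $c'$, every fixed $b>0$ overestimates the limiting mean.
\end{remark}

\section{Conclusion}\label{sec:conc}

In the heavy-traffic regimes of \cite{You26}, a bounded index of dispersion determines the overloaded limit.
In the other two regimes it bounds the mean only up to logarithmic factors, whose worst-case order is given by RQ with $b=\log(1/\alpha)$.
Under Assumption~\ref{as:fclt} and condition \eqref{eq:K} these factors disappear, and RQ is asymptotically accurate within sharp constants for all patience distributions and bounded loads.

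Theorem~\ref{thm:main} provides no rate of convergence, unlike the bounds of \cite{HG18} for Poisson arrivals.
Its constants concern the first RQ fixed point, since the refined fixed point is defined only for patience distributions with a power law at the origin.
Exact limits for tandem systems in which the upstream queue also approaches saturation are not covered.

\appendix
\section{Proofs}

We control the jump that carries the workload across a level by
\[
\cV(a)\triangleq\sup_{i:\,t_i\le0}(V_i-a|t_i|)^+,\qquad a>0 .
\]
For $y\ge0$ we have $\cV(a)\le y+\sum_{t_i\le0}(V_i-y-a|t_i|)^+$.
Campbell's formula therefore gives
\begin{equation}\label{eq:overshoot}
\E\,\cV(a)\le y+\frac{\rho\,\E^0[((V-y)^+)^2]}{2a}.
\end{equation}

\subsection{Proof of Lemma~\ref{lm:level}}

If $Z>x$ on $(s,t)$, the server is busy there and every arrival in $(s,t]$ is offered a wait of at least $x$.
Only customers with $D_i>x$ can then be served.
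If $Z\le x$ on $(s,t)$, every arrival in $(s,t]$ with $D_i>x$ is served.
This proves (1).

Part (2) is clear if $Z(t)>x$, and it follows from (1) if $Z\le x$ on $[s,t]$.
Otherwise let $u$ be the supremum of the times in $[s,t]$ at which $Z>x$.
The paths are right-continuous with no downward jumps, so $Z(u)=x$.
Now apply (1) on $(u,t)$.

For (3), let $r(x)<1$ and put $\delta=1-r(x)$.
Then
\begin{equation}\label{eq:split}
M_x\le\cV(\delta/2)+\sup_{t\ge0}\{Y_x(-t,0]-(1-\delta/2)t\},
\end{equation}
which is finite by \eqref{eq:overshoot} and the ergodic theorem.
If $Z(t)>x$, then either $Z>x$ on $[0,t]$, or there is an arrival $t_i\in(0,t]$ with $Z(t_i-)\le x$ and $Z>x$ on $[t_i,t]$.
By (1),
\[
Z(t)\le\max\Bigl\{Z(0)+N_x(0,t],\ x+\sup_{t_i\le t}\bigl(V_i+N_x(t_i,t]\bigr)^+\Bigr\}.
\]
The first entry tends to $-\infty$ in probability, by \eqref{eq:moments}.
The second has the law of $x+M_x$.
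If $r(x)>1$, use (2) with $s=0$ and note that $N_x(0,t]\to\infty$ in probability.
Both stochastic inequalities pass to weak limits. \qed

\subsection{Proof of Lemma~\ref{lm:chain}}

Put $B_{j,l}=S_{l2^j}-S_{(l-1)2^j}$.
The binary expansion of $m$ writes $S_m$ as $S_{q2^J}$, with $q=\lfloor m2^{-J}\rfloor$, plus at most one block $B_{j,l}$ for each $0\le j<J$.
Each block used has $l\ge1$ and $l2^j\le m$.
Assign half of the drift to the first term and divide the rest among the $J$ scales:
\[
S_m-am\le\sup_{q\ge0}\Bigl(S_{q2^J}-\frac a2q2^J\Bigr)+\sum_{j=0}^{J-1}\sum_{l\ge1}\Bigl(B_{j,l}-\frac{a2^j}{2J}l\Bigr)^+ .
\]
For $a'>0$ we have $\sum_{l\ge1}(y-a'l)^+\le y^2/(2a')$.
By stationarity, scale $j$ therefore contributes at most $v2^jJ/(a2^j)=vJ/a$ in expectation.
By the maximal ergodic inequality, the first supremum is positive with probability at most
\[
\frac{\E|S_{2^J}|}{a2^{J-1}}\le\frac2a\sqrt{\frac v{2^J}}\le\frac{2v}{aH}.
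\]
Its truncation at $H$ thus has mean at most $2v/a$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Put $y_0=8\rho\E[D]$ and $H=3y_0$.
Then $2^J\ge H^2$, so Lemma~\ref{lm:chain} applies with any $v\ge1$.

\paragraph{Below level $H$.}
Let $\delta=1-r(x)>0$ and $S_m=Y_x(-m,0]-r(x)m$.
Rounding $t$ up to an integer shows that the supremum in \eqref{eq:split} is at most $1+\sup_m(S_m-\delta m/2)$.
Use Lemma~\ref{lm:level}, \eqref{eq:overshoot} with $y=0$, and Lemma~\ref{lm:chain} with $v=\bar I$:
\begin{equation}\label{eq:body}
\E[Z\wedge H]\le x+\frac{\rho m_2}\delta+1+\frac{2(J^2+2)\bar I}\delta .
\end{equation}

\paragraph{Above level $H$.}
For $y\ge y_0$, Markov's inequality gives $r(y)\le y_0/(8y)\le1/8$.
We have $M_y\le\cV(1/2)+G_y$, where $G_y=\sup_{t\ge0}\{Y_y(-t,0]-t/2\}$.
Suppose that $Y_y(-t,0]-t/2>y$, and let $j\ge0$ be minimal with $t\le2^jy$.
Then $Y_y(-2^jy,0]>2^jy/4$, whereas the mean of this variable is at most $2^jy/8$.
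By Chebyshev's inequality and \eqref{eq:moments},
\[
\Prob(G_y>y)\le\sum_{j\ge0}\frac{64r(y)\bar I}{2^jy}\le\frac{16\bar Iy_0}{y^2}.
\]
Lemma~\ref{lm:level} at level $y$ gives $\Prob(Z>3y)\le\Prob(\cV(1/2)>y)+16\bar Iy_0/y^2$.
Hence
\[
\E[(Z-H)^+]=3\int_{y_0}^\infty\Prob(Z>3y)dy\le3\rho m_2+48\bar I .
\]
Adding \eqref{eq:body}, and using $\delta\le1\le m_2\le\bar I$, proves \eqref{eq:upper}.

\paragraph{The lower bound.}
Let $r=r(x)>1$.
Then $x\le\rho\E[D]\le H$ by Markov's inequality.
Since $Z\ge0$, Lemma~\ref{lm:level} gives $\E[Z]\ge x-\E[M'_x\wedge H]$.
Rounding $t$ down gives $M'_x\le1+\sup_m(-S_m-(r-1)m)$.
Lemma~\ref{lm:chain} with $v=r\bar I$ yields $\E[M'_x\wedge H]\le1+(J^2+2)r\bar I/(r-1)$, which proves \eqref{eq:lower}.

\paragraph{The RQ bound.}
We have $\psi_b(\Delta)=\infty$ for $\Delta\le0$ and $\psi_b(\Delta)\ge b^2\underline I/(4\Delta)$ for $\Delta>0$.
If $x>Z_\RQ(b)$, then $\psi_b(\Delta(x))\le x$.
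Thus $r(x)<1$ and
\[
\frac1{1-r(x)}=1+\frac1{\Delta(x)}\le1+\frac{4x}{b^2\underline I}.
\]
Substitute this in \eqref{eq:upper} and let $x\downarrow Z_\RQ(b)$. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

We first build a block of uncorrelated signs that hides a large rise.
We then assemble blocks into an arrival process and choose the block length.
For an integer $n\ge2$, put
\[
f(j)=\frac{\sqrt n}{25j}\quad\text{if }\sqrt n\le|j|\le n,\qquad f(j)=0\quad\text{otherwise},\qquad x_n=\frac{\sqrt n\log n}{150}.
\]
For large $n$ we have $\sum_{j\ge1}f(j)\ge2x_n$.

\begin{lemma}[An uncorrelated block]\label{lm:block}
There are centered uncorrelated signs $\epsilon_1,\dots,\epsilon_{4n}$, an event $\mathcal E$ of probability $1/4$, and a random index $\tau\in\{n+1,\dots,2n\}$ with the following property.
Given $\mathcal E$ and $\tau$, the signs are independent and $\epsilon_j$ has mean $f(j-\tau)$.
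\end{lemma}

\begin{proof}
Define a first law as follows.
Choose $\tau$ uniformly and an independent fair sign $\chi$, and then choose independent signs with means $\chi f(j-\tau)$.
These signs are centered.
Their off-diagonal covariances are those of $C=n^{-1}KK^{\mathsf T}$, where $K_{j\tau}=f(j-\tau)$.

The matrix $K$ is a submatrix of convolution by $f$ on $\mathbb Z$.
The classical bound $|\sum_{j=1}^m\sin(jy)/j|\le1+\pi$ therefore gives, in operator norm,
\[
\|K\|\le\sup_y\Bigl|2\sum_{j\ge1}f(j)\sin(jy)\Bigr|\le\frac{4(1+\pi)\sqrt n}{25},\qquad\|C\|\le\frac12 .
\]
Let $C^\circ=C-\operatorname{diag}C$.
This is a difference of two positive semidefinite matrices of norm at most $1/2$, so $\|C^\circ\|\le1/2$.

Define $\Sigma_{jl}=\one\{j=l\}-\sin(\pi C^\circ_{jl}/2)$.
The operator norm is submultiplicative under entrywise products.
Expanding the sine in its power series shows that $\Sigma$ is within $\sinh(\pi/4)<1$ of the identity, so $\Sigma$ is a correlation matrix.
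The second law is that of the signs of a centered Gaussian vector with covariance $\Sigma$.
Its off-diagonal covariances are $(2/\pi)\arcsin\Sigma_{jl}=-C_{jl}$.

Mix the two laws with equal weights.
Let $\mathcal E$ be the event that the first law is used and $\chi=1$.
\end{proof}

\begin{lemma}[Arrivals with Poisson dispersion]\label{lm:arrivals}
There is an $n_0$, depending only on $m_2$, with the following property.
Given integers $n_i\ge n_0$ and weights $w_i\ge0$ with $\sum_iw_i=1$, there is a process in $\mathcal P$ such that $\E[Z]\ge w_ix_{n_i}/64$ whenever the load and patience distribution satisfy, for $n=n_i$,
\begin{equation}\label{eq:cond}
\rho\ge\tfrac12,\qquad\bar F(x_n)\ge\tfrac12,\qquad1-r(x_n)\le\frac{x_n}{24n}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.}
A block consists of $4n$ consecutive cells of unit length.
Cell $j$ receives $1+\epsilon_j$ independent uniform points, with the signs of Lemma~\ref{lm:block}.
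A cycle of type $i$ consists of $n_i$ independent blocks with $n=n_i$, so its length is $\ell=4n_i^2$.
Choose the types independently, with probabilities proportional to $w_i/n_i^2$.
Then $\E[\ell]<\infty$.
Let $A$ be the stationary version of the concatenation.
It is ergodic and spends a fraction $w_i$ of the time in cycles of type $i$.

\emph{Membership in $\mathcal P$.}
Condition on the types and positions of the cycles.
The cell counts $A_j$ satisfy $\E[A_j]=\E[A_j(A_j-1)]=1$ and $\E[A_jA_l]=1$ for $j\ne l$.
If $(0,t]$ meets cell $j$ in length $a_j$, then $\E\,A(t)=t$ and
\[
\E[A(t)(A(t)-1)]=\sum_{j,l}a_ja_l=t^2 .
\]
Thus $\Var\,A(t)=t$.

Given its type, the centered count of a cycle has mean zero and variance $\ell$.
At block ends the centered count is a martingale, and within a block it moves by at most $6n_i=3\sqrt\ell$.
By Doob's inequality, its largest absolute value in a cycle has second moment at most $26\E[\ell]<\infty$.
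The maximum of these values over $m$ cycles is therefore $o(\sqrt m)$ a.s.
Donsker's theorem for the cycle totals and the law of large numbers for the cycle lengths now give the FCLT, with variance one.

\emph{Congestion.}
Write $n=n_i$, $x=x_n$ and $p=\bar F(x)$.
Fix $t$ with $\rho t\ge4n$.
With probability $w_i/16$, the point $\rho t$ lies in a cell $l\in\{3n+1,\dots,4n\}$ of a type-$i$ block for which $\mathcal E$ occurs.
Condition on this event, on the position of the block, and on $\tau$.

Let $\eta_j$ be the work in cell $j$ brought by customers with patience above $x$.
These variables are independent, with means $p(1+f(j-\tau))$ and second moments at most $4m_2$.
Put
\[
G=\max_{\tau\le m\le4n}\Bigl|\sum_{\tau<j\le m}(\eta_j-\E\eta_j)\Bigr| .
\]
Kolmogorov's inequality gives $\Prob(G>x/16)\le3072\,nm_2/x^2$.
Choose $n_0$ so that, for $n\ge n_0$, this bound is at most $1/2$, $x\ge32$, and $\sum_{j\ge1}f(j)\ge2x$.

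Let $\rho s$ be the right end of cell $\tau$.
For $u\in[s,t]$, let $m\ge\tau$ be the first cell whose right end is at least $\rho u$.
The interval $(\rho u,\rho t]$ contains the cells $m+1,\dots,l-1$, which number at most $3n$, and its length exceeds their number by at most two.
On $\{G\le x/16\}$, condition \eqref{eq:cond} gives
\[
N_x(u,t]\ge p\sum_{m<j<l}f(j-\tau)-2G-\frac{3n(1-r(x))^+}\rho-\frac2\rho
\ge p\sum_{m<j<l}f(j-\tau)-\frac x2 .
\]
The sum is nonnegative.
For $u=s$ it is at least $2x$, because $l>\tau+n$.
Lemma~\ref{lm:level}(2) gives $Z(t)\ge x/2$.
Hence $\Prob(Z(t)\ge x/2)\ge w_i/32$ for all large $t$, and this inequality passes to weak limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
On $\mathcal P$ we have $I_w\equiv m_2$, so $\psi_b(\Delta)=b^2m_2/(4\Delta)$ for $\Delta>0$.
Thus $Z^\alpha_\RQ(L)$ is the point at which $x\Delta(x)$ crosses $L^2m_2/4$.
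Also $\Lambda\asymp L^2$ in Theorem~\ref{thm:finite}.

\emph{Underloaded and critically loaded.}
Put $s_\alpha=\alpha^{-\gamma}L^2$ in the first regime and $s_\alpha=\alpha^{-h}L^{2/(k+1)}$ in the second.
We have $1-r(x)=1-\rho_\alpha+\rho_\alpha F(\alpha x)$.
For fixed $a>0$ and $x\sim as_\alpha$, it follows that
\begin{equation}\label{eq:key}
\frac{x(1-r(x))}{L^2}\longrightarrow
\begin{cases}|c|a&\text{in the underloaded regime},\\ \beta a^{k+1}&\text{in the critically loaded regime}.\end{cases}
\end{equation}
The first case uses $k(1-\gamma)>\gamma$, and the second uses $k(1-h)=h$.
Since $\Delta(x)\sim1-r(x)$ here, \eqref{eq:key} gives $Z^\alpha_\RQ(L)\asymp s_\alpha$.
Inequality \eqref{eq:upper} at $x=s_\alpha$ gives $\overline Z^\alpha=O(s_\alpha)$.

For the lower bound, choose $n=n(\alpha)$ with $x_n\sim as_\alpha$.
Then $\log n\sim2(\gamma\wedge h)L$, so $x_n^2/(24nL^2)$ has a positive limit that does not depend on $a$.
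By \eqref{eq:key}, if $a$ is small then \eqref{eq:cond} holds for all small $\alpha$.
Lemma~\ref{lm:arrivals} with a single type gives $\overline Z^\alpha\ge x_n/64$.

For a process that does not depend on $\alpha$, choose sufficiently small $\alpha_i\downarrow0$ with $\omega(\alpha_i)\le4^{-i}$, $i\ge1$.
Use $n_i=n(\alpha_i)$ and $w_i=2^{-i}$.
The ratio in the theorem is then at least a constant times $2^i$ at $\alpha=\alpha_i$.

\emph{Overloaded.}
Put $s_\alpha=(c/\beta)^{1/k}\alpha^{\gamma/k-1}$.
For fixed positive $a\ne1$, we have $1-r(as_\alpha)\sim c(a^k-1)\alpha^\gamma$.
Moreover $L^2\alpha^{-\gamma}=o(s_\alpha)$, because $\gamma<h$.
Apply \eqref{eq:upper} and \eqref{eq:lower} at $x=as_\alpha$, and let $a\to1$ from either side.
This gives $\E[Z^\alpha]\sim s_\alpha$, with bounds that depend on the input only through $\bar I$.
The same estimates give $Z^\alpha_\RQ(L)\sim s_\alpha$.
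\end{proof}

\subsection{Auxiliary Lemmas for the Heavy-Traffic Limits}

\begin{lemma}[Continuity of the limit law]\label{lm:nu}
If $g_n,g\in\mathcal G$ and $g_n\to g$ almost everywhere, then $\nu_{g_n}\Rightarrow\nu_g$ and the means converge.
\end{lemma}

\begin{proof}
If $g(x)\ge a>0$, then beyond $x$ a shift by $y\ge0$ multiplies the density by at most $e^{-ay}$.
Therefore
\begin{equation}\label{eq:tail}
\nu_g((x+y,\infty))\le e^{-ay},
\end{equation}
and this also holds for a point mass.
The symmetric bound holds on the left.
For large $n$ the laws $\nu_{g_n}$ thus have uniformly exponential tails, so it suffices to prove weak convergence.

If $l_g=u_g$, apply the tail bounds for $g_n$ at $l_g\pm\varepsilon$, with $a$ arbitrarily large.
If $l_g<u_g$, fix $x_0$ between them.
The functions $\exp\{-\int_{x_0}^xg_n\}$ converge to $\exp\{-\int_{x_0}^xg\}$ on $(l_g,u_g)$ and to zero outside its closure.
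For large $n$, the function $g_n$ is bounded below on $[x_0,\infty)$ and exceeds a positive constant far to the right, uniformly in $n$.
The symmetric statements hold on the left.
The densities are therefore dominated by $Ce^{-a|x|}$ for some $C,a>0$, and dominated convergence applies.
\end{proof}

\begin{lemma}[Location of the RQ value]\label{lm:loc}
Suppose that $I_w$ is bounded and tends to $c_x^2>0$.
Let $z_n\to\infty$ and $b_n\to b>0$, and put $\kappa=b^2c_x^2/4$.
Fix $x>0$, and let $g_n$ be as in \eqref{eq:gn}.
If $\limsup_nxg_n(x)<\kappa$, then eventually $Z^n_\RQ(b_n)\ge xz_n$.
If $\liminf_nxg_n(x)>\kappa$, then eventually $Z^n_\RQ(b_n)\le xz_n$.
\end{lemma}

\begin{proof}
For positive $\Delta_n\to0$,
\[
\Delta_n\psi_{b_n}(\Delta_n)=\sup_{y\ge0}\bigl\{b_n\sqrt{yI_w(y/\Delta_n^2)}-y\bigr\}\longrightarrow\kappa .
\]
Indeed, boundedness of $I_w$ confines the supremum to a compact interval, on which the objective converges uniformly to $bc_x\sqrt y-y$.

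In the first case, eventually $g_n(x)\le d$ for some $0<d<\kappa/x$.
Then $\Delta(xz_n)\le d/(z_n-d)$, so $\psi_{b_n}(\Delta(xz_n))\ge(1+o(1))\kappa z_n/d>xz_n$.
In the second case take $d>\kappa/x$ and reverse the inequalities.
Both claims now follow from \eqref{eq:RQ}.
\end{proof}

Generate the patience times by inversion from i.i.d.\ uniform variables $U_i$, so that $\{D_i>x\}=\{U_i<\bar F(x)\}$.
For $p\in[0,1]$, define
\[
Q^p(s,t]=\sum_{s<T_i\le t}V_i(\one\{U_i<p\}-p),\qquad X^p=pX+Q^p .
\]
Thus $X^p$ is the centered input after thinning with retention probability $p$.
Given the input, $Q^p-Q^{p'}$ has independent centered increments.
Its unconditional variance per unit time is $q(1-q)m_2$, where $q=|p-p'|$.
Note that $Q^0=0$.

\begin{lemma}[Thinning and suprema]\label{lm:sup}
Suppose that Assumptions~\ref{as:model} and~\ref{as:fclt} hold.
\begin{enumerate}
\item The pair $(X,Q^p)$ satisfies the FCLT with independent Brownian limits of variances $c_x^2$ and $p(1-p)m_2$.
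\item $\E\,\cS(Q^p-Q^{p'},\delta)\le q(1-q)m_2/(2\delta)$, where $q=|p-p'|$.
\item Let $W$ be $X$ or $Q^p$, with limiting variance $v$.
Then $\liminf_{\delta\downarrow0}\delta\E\,\cS(W,\delta)\ge v/2$.
If $W=Q^p$, or if $W=X$ and \eqref{eq:K} holds, then
\[
\lim_{R\to\infty}\limsup_{\delta\downarrow0}\E[(\delta\cS(W,\delta)-R)^+]=0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By the ergodic theorem, $t^{-1}\sum_{0<T_i\le t}V_i^2\one\{V_i>y\}\to\E^0[V^2;V>y]$ a.s.\ for each $y\ge0$.
Lindeberg's invariance principle therefore applies to $Q^p$ conditionally on almost every input.
The conditional limit does not depend on the input, which gives joint convergence and independence.

(2) We use Kingman's argument.
Put $W=Q^p-Q^{p'}$ and $v=q(1-q)m_2$, and fix a mesh $a>0$.
Let $H_0=0$ and $H_j=(H_{j-1}+W((j-1)a,ja]-\delta a)^+$.
Conditional centering gives
\[
\E[H_j^2]\le\E[H_{j-1}^2]-2\delta a\E[H_{j-1}]+va+\delta^2a^2 .
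\]
Summing shows that the averages of $\E[H_j]$ are at most $(v+\delta^2a)/(2\delta)$.
By stationarity, $H_j$ has the law of $\max_{0\le i\le j}\{W(-ia,0]-\delta ia\}$, which increases with $j$.
Let $j\to\infty$, and then let $a\downarrow0$ along powers of two.
Monotone convergence and left-continuity of $t\mapsto W(-t,0]$ give the claim.

(3) By stationarity, the FCLT also holds in reverse time.
Restrict the supremum to $t\le T/\delta^2$, let $\delta\downarrow0$, and then let $T\to\infty$.
This gives
\[
\liminf_{\delta\downarrow0}\E[R\wedge\delta\cS(W,\delta)]\ge\E\Bigl[R\wedge\sup_{t\ge0}\{\sqrt vB(t)-t\}\Bigr].
\]
The right side increases to $v/2$ as $R\to\infty$, which proves the first claim.
For the second, subtract this from $\limsup_{\delta\downarrow0}\delta\E\,\cS(W,\delta)\le v/2$, which holds by (2) or by \eqref{eq:K}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

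We first prove uniform integrability.
We then identify the limit by comparing paths with two diffusions that have regular drifts.

Since $g_n(x)\ge z_n(1-\rho_n)$ for $x>0$ and $u_g>0$, we have $\rho_*\ge1$.
Put $p_*=1/\rho_*$.
For real $d$, put
\[
p_n(d)=\min\{1,(1-d/z_n)/\rho_n\},
\]
so that $p_n(d)\to p_*$.
If $x>0$ and $d<g(x)$, then eventually $\bar F_n(z_nx)\le p_n(d)$.
Hence, for all $s\le t$,
\begin{equation}\label{eq:thin}
N_{z_nx}(s,t]\le X^{p_n(d)}(\rho_ns,\rho_nt]-d(t-s)/z_n .
\end{equation}
If $d>g(x)$, then eventually $\bar F_n(z_nx)\ge(1-d/z_n)/\rho_n=p_n(d)$, and the reverse inequality holds.

\paragraph{Step 1: Uniform integrability.}
Choose $x_+>0$ and $0<d<g(x_+)$.
Put $p_n=p_n(d)$, $\delta_n=d/(4z_n)$ and $\delta'_n=\delta_n/\rho_n$.
By \eqref{eq:thin} and $p_n\le1$,
\[
M_{z_nx_+}\le\cV(\delta_n)+\cS(X,\delta'_n)+\cS(Q^{p_*},\delta'_n)+\cS(Q^{p_n}-Q^{p_*},\delta'_n).
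\]
After division by $z_n$, the first and last terms tend to zero in $L^1$, by \eqref{eq:overshoot} and Lemma~\ref{lm:sup}(2).
Lemma~\ref{lm:sup}(3) applies to the other two.
Thus $H_n=x_++M_{z_nx_+}/z_n$ satisfies
\begin{equation}\label{eq:UI}
\lim_{R\to\infty}\limsup_{n\to\infty}\E[(H_n-R)^+]=0 .
\end{equation}
By Lemma~\ref{lm:level}, $Z^n/z_n\le_{\rm st}H_n$.
It remains to show that every subsequential limit $\nu$ of the laws of $Z^n/z_n$ equals $\nu_{2g/\sigma^2}$.
We work along such a subsequence.

\paragraph{Step 2: A finite window.}
Fix $T,R>0$.
By the definition of $Z^n$ and Lemma~\ref{lm:level}(3), there are deterministic times $s_n$ such that $\hat Z_n(t)=Z^n(s_n+z_n^2t)/z_n$ satisfies
\[
\hat Z_n(T)\Rightarrow\nu,\qquad\Prob(\hat Z_n(0)>R)\le\Prob(H_n>R)+1/n .
\]
Move the time origin to $s_n$, which does not change the law of the input.
Put $\hat X_n(t)=X^{p_*}(0,\rho_nz_n^2t]/z_n$.
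By Lemma~\ref{lm:sup}(1), $\hat X_n\Rightarrow\sigma B$, since $\rho_*[p_*^2c_x^2+p_*(1-p_*)m_2]=\sigma^2$.

By the FCLT for $X$ and Doob's inequality for $Q^{p_n(d)}-Q^{p_*}$,
\[
e_n(d)\triangleq\frac2{z_n}\sup_{t\le T}\bigl|(X^{p_n(d)}-X^{p_*})(0,\rho_nz_n^2t]\bigr|\to0
\]
in probability, for each $d$.
The largest jump of $\hat Z_n$ on $(0,T]$ exceeds $\varepsilon$ with probability at most $\rho_nz_n^2T\,\Prob^0(V>\varepsilon z_n)$, which tends to zero because $m_2<\infty$.

By Lemma~\ref{lm:level}(1) and \eqref{eq:thin}, the following holds for large $n$ and all $0\le s\le t\le T$.
If $d<g(x)$ and $\hat Z_n>x$ on $(s,t)$, then
\begin{equation}\label{eq:incr}
\hat Z_n(t)-\hat Z_n(s)\le\hat X_n(t)-\hat X_n(s)-d(t-s)+e_n(d).
\end{equation}
If $d>g(x)$ and $\hat Z_n\le x$ on $(s,t)$, the reverse inequality holds with $-e_n(d)$ in place of $e_n(d)$.

Each comparison below uses only countably many pairs $(x,d)$.
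By Skorokhod's representation, we may assume that $\hat X_n\to\sigma B$ uniformly a.s., and that the errors $e_n(d)$ and the largest jump tend to zero a.s.
The paths $\hat Z_n$ are carried along by regular conditional distributions.

\paragraph{Step 3: Upper comparison.}
For a large integer $m$, put $a=l_g+2/m>0$ and
\[
\phi(y)=m\int_{y-1/m}^y(g\wedge m)-\frac1m\quad(y\ge a),\qquad\phi(y)=-\infty\quad(y<a).
\]
On $[a,\infty)$ this function is bounded, Lipschitz, nondecreasing, positive for large $y$, and strictly smaller than $g$.
Take $R\ge a$.
Let $\xi$ start at $R$ and solve $d\xi=\sigma\,dB-\phi(\xi)dt$ with upward reflection at $a$.
This diffusion is recurrent with a finite speed measure, so $\xi(T)\Rightarrow\nu_{2\phi/\sigma^2}$ as $T\to\infty$ \cite[Chapter~23]{Kal02}.

Fix a sample point and $\varepsilon>0$.
By continuity of $\xi$, we can divide $[0,T]$ into finitely many intervals $I_j$ and choose rationals $x_j$ with $\xi\le x_j\le\xi+\varepsilon$ on $I_j$.
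Suppose that $\hat Z_n(0)\le R$ and $\hat Z_n(T)>\xi(T)+\varepsilon$.
Let $s$ be the supremum of the times in $[0,T]$ at which $\hat Z_n\le\xi+\varepsilon$.
Since the jumps vanish, $\hat Z_n(s)\le\xi(s)+\varepsilon+o(1)$.

On $(s,T]\cap I_j$ we have $\hat Z_n>x_j$, so \eqref{eq:incr} applies with $d=\phi(x_j)$.
On the same interval $\phi(\xi)\le\phi(x_j)$, and reflection only raises $\xi$.
The increment of $\hat Z_n$ over this interval therefore exceeds that of $\xi$ by at most $o(1)$, uniformly in $s$.
Summing over $j$ gives $\hat Z_n(T)\le\xi(T)+\varepsilon+o(1)$.

Since $\varepsilon$ is arbitrary, for every $y$,
\[
\nu((y,\infty))\le\Prob(\xi(T)\ge y)+\limsup_n\Prob(H_n>R).
\]
Let $T\to\infty$, then $R\to\infty$, and then $m\to\infty$.
As $m\to\infty$, $\phi\to g$ almost everywhere.
By \eqref{eq:UI} and Lemma~\ref{lm:nu}, we obtain $\nu\le_{\rm st}\nu_{2g/\sigma^2}$.

\paragraph{Step 4: Lower comparison.}
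Now put $a=(u_g\wedge m)-2/m$, which is positive for large $m$, and
\[
\phi(y)=m\int_y^{y+1/m}(g\vee(-m))+\frac1m\quad(y\le a),\qquad\phi(y)=\infty\quad(y>a).
\]
On $(-\infty,a]$ this function is bounded, Lipschitz, nondecreasing, negative far to the left, and strictly larger than $g$.
Let $\xi$ start at zero and solve the same equation on $(-\infty,a]$, with downward reflection at $a$.
Choose intervals $I_j$ and rationals $x_j$ with $\xi-\varepsilon\le x_j\le\xi$ on $I_j$.

If $\hat Z_n(T)<\xi(T)-\varepsilon$, let $s$ be the supremum of the times at which $\hat Z_n\ge\xi-\varepsilon$.
There are no downward jumps, so $\hat Z_n(s)\ge\xi(s)-\varepsilon$.
On every nonempty $(s,T]\cap I_j$ we have $0\le\hat Z_n<x_j$, and in particular $x_j>0$.
The reverse of \eqref{eq:incr} applies with $d=\phi(x_j)\le\phi(\xi)$, and reflection only lowers $\xi$.
Summing gives $\hat Z_n(T)\ge\xi(T)-\varepsilon-o(1)$.
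Letting $T\to\infty$ and then $m\to\infty$ yields $\nu\ge_{\rm st}\nu_{2g/\sigma^2}$.

Thus $\nu=\nu_{2g/\sigma^2}$, and \eqref{eq:UI} gives convergence of the means. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:three}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency of \eqref{eq:K}.}
Take a congested sequence and set $z_n=Z^n_\RQ$.
By Helly's selection theorem, every subsequence has a further subsequence along which $\rho_n\to\rho_*$ and $g_n\to g$ pointwise in $[-\infty,\infty]$.
It suffices to argue along this subsequence.
Put $\sigma=\sigma_{\rho_*}$.
The constant in Lemma~\ref{lm:loc} is $\kappa=\theta\sigma^2/2$.

That lemma gives $xg(x)\le\kappa$ for $0<x<1$ and $xg(x)\ge\kappa$ for $x>1$.
By monotonicity, $\tilde g=2g/\sigma^2$ satisfies
\begin{equation}\label{eq:cross}
\tilde g\le\theta\ \text{ on }(0,1),\qquad\tilde g\ge\theta\ \text{ on }(1,\infty).
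\end{equation}
In particular $g\in\mathcal G$ and $u_g\ge1$.
By Proposition~\ref{prop:limit}, $\E[Z^n]/z_n$ converges to the mean of $\nu_{\tilde g}$, which is positive.
The number $\zeta(\rho_n,F_n)/z_n$ is the mean of $\nu_{2g_n/\sigma_{\rho_n}^2}$.
It has the same limit by Lemma~\ref{lm:nu}.

\emph{Necessity of \eqref{eq:K}.}
Take $D\equiv\infty$ and $\rho_n=1/(1+\delta_n)$, with any $\delta_n\downarrow0$.
This sequence is congested, because $Z^n_\RQ=\psi_b(\delta_n)\to\infty$.
The steady-state workload has the law of $\cS(X,\delta_n)$, and $\zeta=c_x^2/(2(1-\rho_n))$.
The convergence in part (1) is then exactly \eqref{eq:K}.

\emph{The two bounds.}
By \eqref{eq:cross} and \eqref{eq:tail}, $\nu_{\tilde g}((1+y,\infty))\le e^{-\theta y}$, so the mean is at most $1+1/\theta$.
If $l_g\ge1$, the mean is at least one.
Otherwise it is at least the conditional mean on $(0,1)$.
By \eqref{eq:cross}, the ratio of the density of $\nu_{\tilde g}$ to $e^{-\theta x}$ is nondecreasing on $(0,1)$.
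The conditional mean is therefore at least
\[
\frac{\int_0^1xe^{-\theta x}dx}{\int_0^1e^{-\theta x}dx}=\frac1\theta-\frac1{e^\theta-1}.
\]

\emph{Attainment.}
Put $\kappa=\theta c_x^2/2$ and use the scale $z_n=n$.
For the lower bound, take $\rho_n=1-\kappa/n$ and $D\equiv n$.
Then $\tilde g=\theta$ on $(0,1)$ and $\tilde g=\infty$ on $[1,\infty)$.
For the upper bound, take $\rho_n=1+n^{-1/2}$, and let $D=n^2$ with probability $(1-\kappa/n)/\rho_n$ and $D=n$ otherwise.
Then $\tilde g=-\infty$ on $(0,1)$ and $\tilde g=\theta$ on $[1,\infty)$.
In both cases $Z^n_\RQ\sim n$ by Lemma~\ref{lm:loc}, and Proposition~\ref{prop:limit} gives the stated constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
In the underloaded regime use the scale $z_\alpha=1/(1-\rho_\alpha)$.
Then $g(x)=1$ for $x>0$, because $\alpha^kz_\alpha^{k+1}\to0$.
In the critically loaded regime use $z_\alpha=\alpha^{-h}$, which gives $g(x)=\beta x^k-c'$.
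In both cases Proposition~\ref{prop:limit} gives the limit of the mean.
By Lemma~\ref{lm:loc}, $Z^\alpha_\RQ(b)/z_\alpha$ tends to the root of $xg(x)=b^2c_x^2/4$.

In the overloaded regime the mean is given by Theorem~\ref{thm:worst}(3).
With $z_\alpha=\alpha^{\gamma/k-1}$, the scaled drift tends to $-\infty$ below $(c/\beta)^{1/k}$ and to $\infty$ above it.
Lemma~\ref{lm:loc} gives the RQ limit.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:suff}}

\paragraph{Regenerative input: variance and FCLT.}
The normalization gives $\E[\Gamma]=\E[\ell]$.
Number the cycles that begin after time zero, put $R_j=\Gamma_j-\ell_j$, and let $K(t)$ count those that begin in $(0,t]$.
Let $\eta(t)$ be the work still to come in the cycle in progress at $t$, minus its residual length.
Then
\[
X(0,t]=\sum_{j\le K(t)}R_j+\eta(0)-\eta(t).
\]
Since $K(t)$ is a stopping time with mean $t/\E[\ell]$, Wald's identity shows that the sum has second moment $c_x^2t$.

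Averaging over the position of a fixed time in its cycle gives
\begin{align*}
\E[(\eta(0)-\eta(t))^2;K(t)\ge1]&\le4\,\E[(\Gamma+\ell)^2(\ell\wedge t)]/\E[\ell],\\
\E[(\eta(0)-\eta(t))^2;K(t)=0]&\le t\,\E[\Gamma^2+\ell^2;\ell>t]/\E[\ell].
\end{align*}
For the second line, note that $(\eta(0)-\eta(t))^2\le Y(0,t]^2+t^2$ on $\{K(t)=0\}$, and that $\int_0^{\ell-t}Y(u,u+t]^2du\le t\Gamma^2$ within a cycle.
Both bounds are $O(t)$ uniformly in $t>0$ and are $o(t)$ as $t\to\infty$.
Hence $I_w$ is bounded and tends to $c_x^2$.
The FCLT follows from Donsker's theorem for the $R_j$, the law of large numbers for $K$, and $\max_{j\le m}(\Gamma_j+\ell_j)=o(\sqrt m)$ a.s.

\paragraph{Regenerative input: condition \eqref{eq:K}.}
By Lemma~\ref{lm:sup}(3), only the upper bound is needed.
Now number the cycles backward, with cycle $0$ containing the origin.
For $0<\varepsilon<1$,
\[
\cS(X,\delta)\le\Gamma_0+\sup_{j\ge0}\sum_{i=1}^j\bigl(R_i-(1-\varepsilon)\delta\ell_i\bigr)+\sup_{j\ge1}\Bigl(\Gamma_j-\varepsilon\delta\sum_{i=1}^{j-1}\ell_i\Bigr)^+ .
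\]
The first term has the finite mean $\E[\Gamma\ell]/\E[\ell]$.
By Kingman's inequality, the second has mean at most $(c_x^2+o(1))/(2(1-\varepsilon)\delta)$.

For the third, $\Gamma_j$ is independent of $\ell_1,\dots,\ell_{j-1}$, and the renewal function of the cycle lengths at $u$ is at most $C(1+u)$.
Arguing as for \eqref{eq:overshoot}, its mean is at most
\[
y+C\,\E\Bigl[(\Gamma-y)^++\frac{((\Gamma-y)^+)^2}{\varepsilon\delta}\Bigr],\qquad y\ge0 .
\]
Multiply by $\delta$, and let $\delta\downarrow0$, $y\to\infty$ and $\varepsilon\downarrow0$, in that order.

\paragraph{The moment condition.}
The dyadic decomposition in the proof of Lemma~\ref{lm:chain} gives
\[
\Bigl\|\max_{m\le2^J}|X(-m,0]|\Bigr\|_q\le\sum_{j=0}^J2^{(J-j)/q}\,C2^{j/2}\le C'2^{J/2}.
\]
Since $X(-t,0]\le X(-\lceil t\rceil,0]+1$, the variable $X^*(u)=\sup_{t\le u}X(-t,0]$ satisfies $\|X^*(u)\|_q\le C''\sqrt u$ for $u\ge1$.
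Put $u=T/\delta^2$.
Using $(y-a)^+\le y^q/a^{q-1}$ for $y\ge0$, we obtain
\[
\delta\E\,\cS(X,\delta)\le\delta\E\sup_{t\le u}\{X(-t,0]-\delta t\}+\delta\sum_{j\ge0}\frac{\E[X^*(2^{j+1}u)^q]}{(\delta2^ju)^{q-1}}.
\]
By the FCLT and the $L^q$ bound, the first term converges to $\E\sup_{t\le T}\{c_xB(t)-t\}\le c_x^2/2$.
The second is $O(T^{1-q/2})$, uniformly in small $\delta$.
Letting $T\to\infty$ and using Lemma~\ref{lm:sup}(3) proves \eqref{eq:K}. \qed

\end{document}
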